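# Matching the maximal energy collection with few distinct tracking intervals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parabolic trough collector follows the Sun by discrete movements, and each movement wears its structure. In the Maximal Energy Collection (MEC)-Problem, the weather is constant, the irradiance is a step function with $n$ steps, and at most $m$ tracking intervals are chosen to maximize the collected energy. We ask how many movements a tracker limited to $r$ *distinct* intervals needs in order to match, for every step function, the optimum with $m\ge 2$ unrestricted movements. We determine this number exactly. It is infinite for $r=1$, it is $2m-2$ for $r=2$, and it is $m+1$ for $3\le r<m$. The schedule with three intervals and one extra movement is computed with $O(n)$ arithmetic operations, for steps of arbitrary real length. The same bound holds for minimizing, within an additive error of one, the number of movements that reach an energy target. We also show that the best cycle of $r$ movements repeated $J$ times collects at least a fraction $\min\{1,Jr/(J+m-1)\}$ of the optimum, and that this fraction is best possible.

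## 1. Introduction

Concentrated Solar Power plants with parabolic troughs rotate heavy mirrors throughout the day. Since the rotations damage the joints of the collectors, their number should be kept small. Díaz-Báñez et al. (2024) modeled this trade-off, under constant weather, with the MEC-Problem. The irradiance is a function $f$ of the angle between the Sun and the collector. While the collector rests, this angle sweeps a *tracking interval*, and the energy collected is the integral of $f$ over it. A schedule is a multiset of such intervals, one per movement.

Those authors proved that repeating a single interval is optimal when $f$ is unimodal, and that this can fail when optical errors create several local maxima. For the general case they gave a dynamic program with running time $O(n^2m\omega^*)$, where $\omega^*$ is the total angle and the steps have integer length. They also proved that a variant is NP-hard, and conjectured NP-hardness for steps of arbitrary length.

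A schedule that repeats a few intervals is easy to program and to check. An optimal schedule, as we will see, may have to use a different interval at every movement. This suggests measuring the cost of simplicity in the same unit as wear: *how many additional movements make up for using only a few distinct intervals?* To our knowledge, this question has not been considered before.

### 1.1. Contributions

All our results concern the constant-weather model above, with any nonnegative step function $f$.

- Three distinct intervals and $m+1$ movements collect at least as much as every schedule with $m$ movements. Such a schedule can be found in $O(n)$ time. Thus one extra movement replaces the pseudo-polynomial running time by a linear one, with no loss of energy and no integrality assumption.

- For $m\ge2$, two distinct intervals match the optimum with $2m-2$ movements, and $2m-3$ may not suffice. For one interval, no bound independent of $f$ exists. Without extra movements, $m$ distinct intervals may be necessary.

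- We find the exact worst-case performance of periodic schedules. In particular, the best equal-step schedule with $m$ movements has worst-case ratio $m/(2m-1)$.

### 1.2. Overview

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 treats three intervals, and Section 5 treats periodic schedules. Section 6 contains the remaining lower bounds. Section 7 lists open questions.

## 2. Related work

The closest work is that of Díaz-Báñez et al. (2024). Díaz-Báñez et al. (2025) extend it to variable weather by optimizing paths in rectangular grids. Both papers seek optimal schedules for a given movement budget or production range, with no limit on the number of distinct intervals.

The MEC-Problem resembles a knapsack problem with a cardinality constraint, for which linear programming bounds and approximation schemes are known (Caprara et al., 2000; Li and Lee, 2019). Rounding a fractional knapsack solution generally loses profit or exceeds the capacity. We start from the standard Lagrangian bound and use the geometry of intervals to avoid both effects. Integer solutions with few item types have been studied in exact form by Eisenbrand and Shmonin (2006), and in approximate form by Chirkov et al. (2020) and Kuhlmann et al. (2024). These results bound the support or the error, whereas we pay with cardinality and allow no error. Our three-interval theorem has the same form as the theorem of Bulow and Klemperer (1996), in which one extra bidder compensates for a simple auction.

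Several of our tools are classical. The search for the Lagrange multiplier uses the prune-and-search method of Megiddo (1983), in the manner of Fernández-Baca and Slutzki (1997). A related route is the algorithm of Bernholt et al. (2009) for the convex hull of the pairs (length, sum) of all intervals. It takes $O(n\log n)$ time in general and linear time for small integer coordinates. The cutting argument in Section 5 adapts the alias method of Walker (1977) and its extension to larger supports (see Dieter, 1982). Section 6 uses the familiar powers-of-two example for large supports, and averaging over an almost invariant set of multipliers in the sense of Følner (1955).

## 3. Problem formulation

Let $f\colon[0,\omega^*]\to[0,\infty)$ be a step function with $n$ steps and set of edges $E=\{0=\theta_0<\dots<\theta_n=\omega^*\}$. The lengths and heights of the steps are arbitrary reals. Put $F(\theta)=\int_0^\theta f$.

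An interval $t=[a,b]\subseteq[0,\omega^*]$ has *length* $l_t=b-a$ and *gain* $g_t=F(b)-F(a)$. It is a *d-interval* if $a,b\in E$. We allow $a=b$, since such degenerate intervals can be deleted at no cost. For a multiset $T$ of intervals, let $L_T$ and $I_T$ be its total length and gain. We call $T$ a *schedule* with $|T|$ *movements* if $L_T\le\omega^*$.

**Problem 1.** *(MEC-Problem; Díaz-Báñez et al., 2024): Given $f$ and $m$, find a schedule of maximum gain among those with at most $m$ movements.*

Let $I_m^*$ be this maximum. Let $I^*_{M,r}$ be the maximum gain of a schedule with at most $M$ movements and at most $r$ distinct intervals. Both maxima exist by compactness.

**Problem 2.** *(Few Tracking Intervals): Given $m$ and $r$, find the least integer $M=M_r(m)$ such that $I^*_{M,r}\ge I_m^*$ for every step function $f$. If there is none, $M_r(m)=\infty$.*

**Theorem 1.** *For every $m\ge 2$,*

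$$
M_r(m)=\begin{cases}\infty & \text{if } r=1,\\ 2m-2&\text{if } r=2,\\ m+1&\text{if } 3\le r<m,\\ m&\text{if } r\ge m.\end{cases}
$$

*The lower bounds hold even for step functions with integer lengths and heights.*

Running times count arithmetic operations and comparisons, including a constant number of roundings to an integer. A schedule is reported as a list of intervals with multiplicities.

## 4. Three intervals and one extra movement

### 4.1. Properties

For $\mu\in\mathbb R$, define the *excess* of an interval and the maximum excess by

$$
e_\mu(t)=g_t-\mu l_t,\qquad \lambda(\mu)=\max_t e_\mu(t)\ge0 .
$$

The lines $a=\theta_i$ and $b=\theta_j$ divide the triangle $0\le a\le b\le\omega^*$ into cells on which $e_\mu([a,b])$ is affine. The vertices of these cells correspond to d-intervals. Hence $\lambda$ is the maximum of finitely many affine functions of $\mu$, one for each d-interval, and so it is convex and piecewise linear.

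**Definition 1.** *A d-interval $t$ is tight for $\mu$ if $e_\mu(t)=\lambda(\mu)$.*

For real $x\ge0$, put

$$
\Phi_x(\mu)=\mu\omega^*+x\lambda(\mu),\qquad U_x=\min_{\mu\ge0}\Phi_x(\mu).
$$

Since $\lambda(\mu)=0$ for $\mu\ge\max f$, the minimum is attained in $[0,\max f]$.

**Lemma 2.** *For every integer $m\ge1$, $I_m^*\le U_m$. Moreover, let $\mu\ge0$ attain $U_m$, and let $t_1$ and $t_2$ be a shortest and a longest tight interval for $\mu$. Then $l_{t_1}\le\omega^*/m\le l_{t_2}$.*

*Proof.* For any $\mu\ge0$ and any schedule $T$ with at most $m$ movements,

$$
I_T=\mu L_T+\sum_{t\in T}e_\mu(t)\le\mu\omega^*+m\lambda(\mu).
$$

This proves the first claim.

For $\mu\le0$ the whole domain is tight, so $\Phi_m$ has slope $(1-m)\omega^*\le0$ there. Thus a minimizer of $\Phi_m$ over $[0,\infty)$ is also a minimizer over $\mathbb R$. At such a point, the right derivative $\omega^*-ml_{t_1}$ is nonnegative and the left derivative $\omega^*-ml_{t_2}$ is nonpositive. $\square$

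In general, $m$ tight intervals cannot fill the angle $\omega^*$ exactly. The next observation shows that one more interval can cover the remainder at the full rate $\mu$.

**Lemma 3.** *If $[a,b]$ is tight for $\mu$, then $e_\mu([a,c])\ge0$ for every $c\in[a,b]$.*

*Proof.* We have $e_\mu([a,c])=\lambda(\mu)-e_\mu([c,b])\ge0$. $\square$

**Theorem 4.** *For every $m\ge1$, $\ I_m^*\le U_m\le I^*_{m+1,3}$.*

*Proof.* Take $\mu,t_1,t_2$ as in Lemma 2. If $l_{t_1}=l_{t_2}$, then $m$ copies of $t_1$ have length $\omega^*$ and gain $U_m$. Otherwise, put

$$
j=\left\lfloor\frac{\omega^*-ml_{t_1}}{l_{t_2}-l_{t_1}}\right\rfloor,\qquad \rho=\omega^*-(m-j)l_{t_1}-jl_{t_2}. \tag{1}
$$

By Lemma 2, $0\le j\le m$. Also $0\le\rho<l_{t_2}-l_{t_1}$, so $t_2$ has an initial part $t_3$ of length $\rho$.

Let $T$ consist of $m-j$ copies of $t_1$, $j$ copies of $t_2$ and one copy of $t_3$. Then $L_T=\omega^*$, and Lemma 3 gives

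$$
I_T=\mu\omega^*+m\lambda(\mu)+e_\mu(t_3)\ge U_m. \qquad\square
$$

For example, let $\omega^*=30$ and $m=4$, and let $f$ be the indicator function of $[0,1)\cup[10,11)$. Four equal intervals collect at most $4$, and $I_4^*=6$. Here $\mu=1/10$ and $U_4=6.6$. The construction uses $[0,1]$ twice, $[0,11]$ twice and $[0,6]$ once, and collects $7$.

**Remark 1.** *The function $x\mapsto U_x$ is a minimum of affine functions, hence concave. By Theorem 4, $U_{m-1}\le I_m^*\le U_m$ for $m\ge2$. So the optimal energy obeys a law of diminishing returns, up to a shift of one movement.*

### 4.2. The approach

There are $\Theta(n^2)$ d-intervals, but they need not be enumerated.

**Theorem 5.** *The schedule of Theorem 4 can be computed in $O(n)$ time.*

*Proof.* We may assume $\max f>0$. Compute $F$ at all edges, and write $\varphi_i(\mu)=F(\theta_i)-\mu\theta_i$. A *block* is a nonempty set $B$ of consecutive indices in $\{0,\dots,n\}$. It has three associated functions of $\mu$:

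$$
\mathrm{lo}_B=\min_{i\in B}\varphi_i,\qquad \mathrm{hi}_B=\max_{i\in B}\varphi_i,\qquad \Lambda_B=\max_{i,j\in B,\ i\le j}(\varphi_j-\varphi_i).
$$

Thus $\lambda=\Lambda_{\{0,\dots,n\}}$. If a block $A$ immediately precedes $B$, then

$$
\begin{gathered}
\mathrm{lo}_{A\cup B}=\min\{\mathrm{lo}_A,\mathrm{lo}_B\},\qquad \mathrm{hi}_{A\cup B}=\max\{\mathrm{hi}_A,\mathrm{hi}_B\},\\
\Lambda_{A\cup B}=\max\{\Lambda_A,\ \Lambda_B,\ \mathrm{hi}_B-\mathrm{lo}_A\}.
\end{gathered}\tag{2}
$$

We maintain a closed range $R$ that contains a minimizer of $\Phi_m$, and a partition of the indices into $k$ blocks. The three functions of each block are affine on $R$, and their coefficients are stored. Initially $R=[0,\max f]$ and the blocks are singletons.

*Testing a value.* Let $\mu$ be interior to $R$. Applying (2) from left to right, and carrying values and one-sided derivatives, we obtain $\lambda(\mu)$ and its one-sided derivatives in $O(k)$ time. By convexity, we either recognize $\mu$ as a minimizer of $\Phi_m$ and stop the search, or discard the part of $R$ on one side of $\mu$.

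*Merging blocks.* If $k\ge2$, form $p=\lfloor k/2\rfloor$ disjoint pairs of adjacent blocks. For each pair, (2) involves five comparisons of affine functions, and each comparison changes its outcome at no more than one *critical value*. This gives at most $5p$ critical values, counted with multiplicity.

Find the median of the critical values interior to $R$ by linear-time selection (Blum et al., 1973), and test it. At most half of them remain interior. After at most four tests, no more than $5p/16$ remain, so at least half of the pairs have none. For these pairs the functions in (2) are affine on $R$, and we merge them.

Each round takes $O(k)$ time and removes at least $p/2\ge k/6$ blocks. Hence all rounds together take $O(n)$ time. If one block remains, then $\Phi_m$ is affine on $R$, and an endpoint of $R$ is a minimizer.

Once a minimizer $\mu$ is known, scan $\varphi_0(\mu),\dots,\varphi_n(\mu)$, keeping the first and the last index at which the minimum so far is attained. For each right endpoint, these indices give the longest and the shortest d-interval of largest excess ending there. We thus obtain $t_1$ and $t_2$, and (1) gives the schedule. $\square$

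The same method applies when the energy is prescribed and the movements are minimized. Note that no schedule collects more than $\omega^*\max f$.

**Corollary 6.** *Let $0<\mathcal E<\omega^*\max f$, and let $m(\mathcal E)$ be the least $m$ with $I_m^*\ge\mathcal E$. A schedule with gain at least $\mathcal E$, at most $m(\mathcal E)+1$ movements and at most three distinct intervals can be computed in $O(n)$ time.*

*Proof.* On $R_0=[0,\mathcal E/\omega^*]$ we have $\lambda>0$. Define $\psi(\mu)=(\mathcal E-\mu\omega^*)/\lambda(\mu)$ there. Then $U_m\ge\mathcal E$ if and only if $m\ge\max_{R_0}\psi$. Put $m_0=\lceil\max_{R_0}\psi\rceil\ge1$. Lemma 2 gives $m(\mathcal E)\ge m_0$, and Theorem 5 applied to $m_0$ gives the required schedule.

To maximize $\psi$, run the search of Theorem 5 starting from $R_0$. When testing $\mu$, set $x=\psi(\mu)$. Then $\psi(\nu)>\psi(\mu)$ if and only if $\Phi_x(\nu)<\Phi_x(\mu)$. Hence the one-sided derivatives of the convex function $\Phi_x$ either certify that $\mu$ is optimal or tell which side to keep. When $\lambda$ is affine on the current range, $\psi$ is monotone there, and an endpoint is optimal. $\square$

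## 5. Periodic tracking

Let $I_r(c)$ be the maximum gain of at most $r$ intervals of total length at most $c$. The best schedule that repeats a cycle of at most $r$ movements $J$ times has gain

$$
P_{J,r}=J\cdot I_r(\omega^*/J).
$$

Clearly $P_{J,r}\le I^*_{Jr,r}$. To bound $P_{J,r}$ from below, we cut an arbitrary schedule into $J$ groups of equal length.

**Lemma 7.** *Let $J,r\ge1$, and let $T$ be a multiset of $m\ge J(r-1)+1$ intervals with $L_T\le Jc$. Then*

$$
I_T\le\frac{J+m-1}{r}\,I_r(c).
$$

*Proof.* Any $s\ge r$ intervals of total length at most $c$ have gain at most $(s/r)I_r(c)$, as we see by keeping the $r$ of largest gain. This settles $J=1$, and we continue by induction on $J$.

Let $J\ge2$, $s=\lceil m/J\rceil$ and $c'=L_T/J\le c$. Then $s\ge r$ and $J(s-1)+1\le m\le Js$. Sort $T$ by nondecreasing length. The $s-1$ shortest intervals have total length at most $(s-1)L_T/m\le c'$. The $s$ longest have total length at least $sL_T/m\ge c'$.

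Take the first window of $s$ consecutive intervals whose total length is at least $c'$. Its first $s-1$ members have total length at most $c'$, because they are either the $s-1$ shortest or part of the previous window. We can therefore cut its last member into two intervals, possibly degenerate, so that one piece and the other $s-1$ members have total length exactly $c'$. This group has gain at most $(s/r)I_r(c)$.

There remain $m'=m-s+1\ge(J-1)(r-1)+1$ intervals, of total length $(J-1)c'$. By induction,

$$
I_T\le\frac{s+(J-1)+m'-1}{r}\,I_r(c)=\frac{J+m-1}{r}\,I_r(c).\qquad\square
$$

The extremal functions are combs. Given $m,K\ge1$, let $d=K+m-1$ and $\omega^*=Kd$. Let $C_{K,m}$ be the indicator function of the $K$ unit *teeth* $[i(d+1),\,i(d+1)+1)$, for $0\le i<K$. Consecutive teeth are separated by gaps of length $d$.

**Lemma 8.** *For $f=C_{K,m}$ we have $I_m^*\ge K+m-1$. For each integer $j\ge1$, an interval of length at most $jd$ has gain at most $j$.*

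*Proof.* Take the shortest interval that covers all the teeth, together with $m-1$ copies of one tooth. The total length is $(K-1)d+K+m-1=\omega^*$, and the gain is $K+m-1$.

An interval with gain greater than $j$ overlaps at least $j+1$ teeth in positive length. It therefore contains $j$ gaps and is longer than $jd$. $\square$

**Theorem 9.** *For all positive integers $J,r,m$ and every step function $f$,*

$$
P_{J,r}\ \ge\ \min\left\{1,\frac{Jr}{J+m-1}\right\}I_m^* .
$$

*For each choice of $J,r,m$, equality holds for some nonzero $f$.*

*Proof.* Pad an optimal schedule with degenerate intervals until it has $\max\{m,\,J(r-1)+1\}$ members. Lemma 7 with $c=\omega^*/J$ gives

$$
I_m^*\le\frac{\max\{J+m-1,\ Jr\}}{Jr}\,P_{J,r}.
$$

If $Jr\ge J+m-1$, a positive constant function gives equality. Otherwise take $f=C_{J,m}$. Then $\omega^*/J=d$, and Lemma 8 gives $P_{J,r}\le Jr$ and $I_m^*\ge J+m-1$. $\square$

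**Remark 2.** *The greedy rule of Díaz-Báñez et al. (2024) repeats a best interval of length $\omega^*/m$, so its gain is $P_{m,1}$. Its worst-case ratio over all step functions is therefore exactly $m/(2m-1)$.*

**Corollary 10.** *For $m\ge2$, $\ M_2(m)\le2m-2$ and $M_1(m)=\infty$.*

*Proof.* Theorem 9 with $r=2$ and $J=m-1$ gives the first claim.

For the second, fix $M$ and take $f=C_{K,m}$ with $K=M!$. If a schedule consists of $J$ copies of one interval, with $1\le J\le M$, then this interval has length at most $(K/J)d$. By Lemma 8, the schedule collects at most $K$, and $K<K+m-1\le I_m^*$. $\square$

## 6. On the optimality of the bounds

### 6.1. Reduction to subadditive functions

Fix $A>0$ and a rational $\omega^*\ge A$. Let $h\colon[0,A]\to\mathbb R$ be a Lipschitz function with $h(0)=0$ that is *subadditive*, meaning that $h(p+q)\le h(p)+h(q)$ whenever $p+q\le A$. A *partition* is a finite multiset of numbers in $[0,A]$ with sum $\omega^*$. Its *value* is the sum of $h$ over its parts.

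**Lemma 11.** *Suppose that some partition with $m$ parts has value $V$, and that every partition with at most $M$ parts, at most $r$ of them distinct, has value less than $V$. Then $I^*_{M,r}<I_m^*$ for some step function with integer lengths and heights.*

*Proof.* Choose $\mu$ larger than the Lipschitz constant of $h$, and so large that

$$
k\,(\mu A+h(A))<\mu\omega^*+V\qquad\text{for all integers } 0\le k<\omega^*/A. \tag{3}
$$

Let $F(\theta)=\mu\theta+h(\theta)$ on $[0,A]$, and let $F(\theta)=F(A)$ on $[A,\omega^*]$. This function is continuous and nondecreasing. For now, define the gain of $[a,b]$ as $F(b)-F(a)$. The intervals $[0,l]$, where $l$ runs over the given partition, form a schedule with $m$ movements and gain $\mu\omega^*+V$.

Consider a schedule with $k\le M$ movements and at most $r$ distinct intervals. To each of its intervals $[a,b]$ associate $p=\min\{b,A\}-\min\{a,A\}\le b-a$. By subadditivity, the gain of $[a,b]$ is at most $F(p)$. We obtain numbers $p_1,\dots,p_k\in[0,A]$ with sum at most $\omega^*$ and at most $r$ distinct values.

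If $kA<\omega^*$, the gain of the schedule is less than $\mu\omega^*+V$ by (3). Otherwise there is $\beta\in[0,1]$ for which the numbers $p_i'=p_i+\beta(A-p_i)$ form a partition. It has at most $r$ distinct parts, so the gain is at most

$$
\sum_i F(p_i')=\mu\omega^*+\sum_i h(p_i')<\mu\omega^*+V.
$$

The schedules under consideration form a finite union of compact sets. Hence their gains are at most $\mu\omega^*+V-\eta$ for some $\eta>0$.

Now replace $F$ by a nondecreasing piecewise linear function with rational vertices, at uniform distance less than $\eta/(2M+2m)$ from $F$. The gain of each interval changes by less than $\eta/(M+m)$. The derivative of the new function is therefore a step function with $I^*_{M,r}<I_m^*$. Rescaling both axes makes its lengths and heights integers. $\square$

### 6.2. The extra movement

**Theorem 12.** *For every $m\ge2$, there is a step function with integer lengths and heights for which $I^*_{m,m-1}<I_m^*$.*

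*Proof.* Let $D=\{1,2,4,\dots,2^{m-1}\}$, $A=2^{m-1}$ and $\omega^*=2^m-1$. Define

$$
h(l)=\begin{cases}2l& \text{if } l\le 1/2,\\ \max\{1,\ 2-2\operatorname{dist}(l,D)\}&\text{if } l\ge1/2.\end{cases}
$$

This function is $2$-Lipschitz, and $h\le2$ with equality exactly on $D$. If $p\le1/2$, then $h(p+q)\le2p+h(q)=h(p)+h(q)$. If $p,q\ge1/2$, then $h(p)+h(q)\ge2\ge h(p+q)$. Thus $h$ is subadditive.

The partition $D$ has value $2m$. A partition with at most $m$ parts reaches this value only if it consists of $m$ powers of two. These must be distinct, since otherwise repeatedly merging equal parts would give a binary expansion of $2^m-1$ with fewer than $m$ ones. So Lemma 11 applies with $M=m$ and $r=m-1$. $\square$

### 6.3. Two intervals

A partition with at most two distinct parts satisfies $ap+bq=\omega^*$, where $a$ and $b$ are the multiplicities. We construct a function that takes almost the same value at $p$ and $q$ for all such pairs at once, but is far from constant.

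**Lemma 13.** *Let $M\ge2$ be an integer. There are $\delta\in(0,1/2)$ and an even, subadditive, Lipschitz function $\sigma\colon\mathbb R\to[0,1]$ such that:*

*(a) $\sigma(0)=\sigma(1)=0$ and $\sigma(\delta)=\sigma(1/2-\delta)=1$;*

*(b) if $a,b\in\{1,\dots,M\}$ and $ap+bq\in\frac12\mathbb Z$, then $|\sigma(p)-\sigma(q)|\le\frac{2}{3M}$.*

*Proof.* For each vector $u=(u_2,\dots,u_M)\in\{0,\dots,3M-1\}^{M-1}$, let $N_u=2\prod_{a=2}^M a^{u_a}$. Put $\delta=1/(2\max_u N_u)$, and define

$$
\tau(y)=\min\left\{1,\frac{\operatorname{dist}(y,\mathbb Z)}{\delta}\right\},\qquad \sigma(x)=\frac{1}{(3M)^{M-1}}\sum_u\tau(N_ux).
$$

The function $\tau$ is even, subadditive and Lipschitz, with values in $[0,1]$. Hence so is $\sigma$. As every $N_u$ is even, $\sigma$ has period $1/2$.

We have $\sigma(0)=0$. Also $\sigma(\delta)=1$, because $\delta\le N_u\delta\le1/2$ for all $u$. Evenness and periodicity now give (a).

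For $2\le a\le M$, replacing $x$ by $ax$ amounts to increasing $u_a$ by one. When the other coordinates of $u$ are fixed, the sum over $u_a$ of $\tau(N_uax)-\tau(N_ux)$ telescopes to a difference of two values of $\tau$. Therefore

$$
|\sigma(ax)-\sigma(x)|\le\frac1{3M}. \tag{4}
$$

This is also true for $a=1$. Under the hypothesis of (b), evenness and periodicity give $\sigma(ap)=\sigma(bq)$. Two applications of (4) finish the proof. $\square$

**Lemma 14.** *With $\sigma$ as in Lemma 13, the function $h(l)=(1-2l)\sigma(l)$ is subadditive on $[0,1]$.*

*Proof.* Let $0\le p\le q$ and $p+q\le1$. There are three cases.

(a) If $p+q\le1/2$, then $h(p+q)\le(1-2p-2q)(\sigma(p)+\sigma(q))\le h(p)+h(q)$.

(b) If $q\le1/2\le p+q$, then $h(p+q)\le0\le h(p)+h(q)$.

(c) Let $q\ge1/2$. Since $\sigma$ is even and subadditive, $\sigma(q)\le\sigma(p)+\sigma(p+q)$. Moreover, $0\le 2q-1\le1-2p$. Hence

$$
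-h(q)=(2q-1)\sigma(q)\le(1-2p)\sigma(p)+(2p+2q-1)\sigma(p+q)=h(p)-h(p+q).\qquad\square
$$

**Theorem 15.** *For every $m\ge3$, there is a step function with integer lengths and heights for which $I^*_{2m-3,\,2}<I_m^*$.*

*Proof.* Let $M=2m-3$, $A=1$ and $\omega^*=M/2=m-3/2$. Take $\sigma$, $\delta$ and $h$ from Lemmas 13 and 14. The function $h$ is Lipschitz and $h(0)=0$.

The numbers $\delta$ and $1/2-\delta$, together with $m-2$ ones, form a partition with $m$ parts. By Lemma 13(a), its value is

$$
V=(1-2\delta)+2\delta+0=1 .
$$

Now take any partition with at most $M$ parts, at most two of them distinct. It has at least two parts, because $\omega^*>1$. So it consists of $a\ge1$ copies of $p$ and $b\ge1$ copies of $q$, where possibly $p=q$. We have $ap+bq=\omega^*\in\frac12\mathbb Z$ and $a+b\le M=2\omega^*$. Its value is

$$
ah(p)+bh(q)=(a+b-2\omega^*)\,\sigma(p)+b(1-2q)\bigl(\sigma(q)-\sigma(p)\bigr).
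$$

The first term is nonpositive. By Lemma 13(b), the second is at most $M\cdot\frac{2}{3M}=\frac23$. Thus the value is less than $V$, and Lemma 11 applies with $r=2$. $\square$

*Proof of Theorem 1.* Recall that $I^*_{M,r}$ is nondecreasing in both indices.

- The case $r=1$ is in Corollary 10.
- For the function of Theorem 12, $I^*_{m-1}\le I^*_{m,m-1}<I_m^*$. Hence $M_r(m)\ge m$ for all $r$, and equality is immediate when $r\ge m$.
- For $3\le r<m$, Theorems 4 and 12 give $M_r(m)=m+1$.
- For $r=2$ and $m\ge3$, Corollary 10 and Theorem 15 give $M_2(m)=2m-2$. The case $r=m=2$ is covered by $r\ge m$.

All the functions used for the lower bounds have integer lengths and heights. $\square$

## 7. Conclusions

We have determined how many movements compensate for a limit on the number of distinct tracking intervals in the constant-weather MEC model. With three intervals, one extra movement is enough, and the schedule is found in linear time. With two intervals, the number of movements almost doubles in the worst case. Our results do not decide the complexity of the MEC-Problem when the movement budget must be met exactly.

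We leave two questions. First, the function in Theorem 15 oscillates very rapidly, and it shows only that two intervals fall strictly short of the optimum. It would be useful to know how many movements two intervals need when $f$ has few local maxima. Second, when the irradiance changes a bounded number of times during the day, one may ask how many distinct intervals and extra movements are needed per change.
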